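\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\def\Real{\mathbb{R}}
\def\Int{\mathbb{Z}}
\def\Tor{\mathbb{T}}
\def\Grid{\mathbb{G}}
\def\Circ{\mathcal{C}}
\def\Rev{\mathcal{R}}
\def\Sc{\mathcal{S}}
\def\Ret{\mathcal{P}}
\def\half{\tfrac12}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\lse{\operatorname{lse}}
\def\KL{\operatorname{KL}}

\title{\LARGE \bf
The Boundedness Conjecture for Alternating Multiplicative Weights\\ Holds with Two Actions and Fails with Three or More
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the behavior over an infinite horizon of Alternating Multiplicative Weights Updates (AMWU) with a fixed step size. Wibisono, Tao and Piliouras conjectured that alternating mirror descent has bounded iterates when the payoff matrix is the identity and the energy function is sufficiently nice. We settle this conjecture for the entropic regularizer and small step sizes, in every dimension. With two actions, all trajectories are bounded and the averaged strategies converge at the rate $O(1/T)$. With three or more actions, every sufficiently small step size admits an unbounded trajectory, whose duality gap is $\Theta(1/\sqrt T)$. The game does not depend on the step size, so the failure cannot be avoided by choosing the step size small in terms of the game.
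\end{abstract}

\section{INTRODUCTION}
Two-player zero-sum games underlie several applications of machine learning, from adversarial generative models \cite{gan} to the solution of poker \cite{tammelin}. They are commonly solved by letting two online learners play against each other and averaging their strategies. The standard learner is the multiplicative weights update \cite{freund}. When both players update at once, its iterates spiral away from a fully mixed equilibrium \cite{bp18}. In practice the players often take turns, which tends to work much better.

To explain this improvement, researchers have turned to Hamiltonian mechanics. In continuous time, the learning dynamics conserve an energy \cite{hofbauer}, and the regret is therefore bounded \cite{mpp}. Bailey, Gidel and Piliouras \cite{bgp} showed that unconstrained alternating gradient descent-ascent conserves a modified energy, and so has bounded iterates and bounded regret for small fixed step sizes. Wibisono, Tao and Piliouras \cite{wtp} studied alternating mirror descent, which includes Alternating Multiplicative Weights Updates (AMWU), as a symplectic Euler scheme. They proved an $O(T^{1/3})$ bound on the total regret after $T$ iterations. This was improved to $O(T^{1/5})$ in \cite{kww}, and recently to $O(\log T)$ in \cite{nk}. In all three results the step size tends to zero as the horizon grows.

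Horizon-free guarantees are known for other alternating methods. Projected gradient descent-ascent converges at the rate $O(1/T)$. This was first shown for games with a fully mixed equilibrium and a step size that is small in terms of the game \cite{nan25}, and then for all matrix games \cite{nan26}. The algorithms designed in \cite{taozheng,zhang} attain the same rate. In the other direction, alternating fictitious play, which corresponds to an infinite step size, can have regret $\Omega(\sqrt T)$ \cite{lazarsfeld}.

On the basis of simulations, it was conjectured in \cite[Section 5]{wtp} that, for the identity payoff matrix and sufficiently nice energy functions, the alternating iterates stay bounded for all time. The general theory of symplectic integrators does not decide this. Backward error analysis controls the energy for an exponentially long but finite time \cite{bg}. Invariant tori of integrators \cite{shang} are obtained on compact sets, and they confine all trajectories only in one degree of freedom. To the best of our knowledge, the conjecture has remained open for the entropic regularizer.

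\subsection{Contributions}
First, we prove that in every $2\times2$ game with a unique, fully mixed equilibrium, all trajectories of AMWU are bounded once the step size is below a threshold that depends only on the game. Second, we prove that in the $n\times n$ identity game with any $n\ge3$, every sufficiently small step size admits a trajectory with regret $\Theta(\sqrt T)$. Together, these results determine exactly the dimensions in which the conjecture holds for the entropic regularizer. Finally, we deduce that analyticity, strict convexity, coercivity and bounded derivatives of all orders do not suffice for the conjecture.

{\it Organization:} Section \ref{sec:prelim} introduces the algorithm, two classical twist theorems, and the problem. Section \ref{sec:main} states the positive result (Theorem \ref{th:two}), the negative result (Theorem \ref{th:three}), and a consequence for modified energies (Corollary \ref{cor:energy}). Section \ref{sec:example} illustrates the size of the effect, and Section \ref{sec:conclusion} concludes.

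\subsection{Notation}
We write $\Delta_n$ for the probability simplex in $\Real^n$, $I_n$ for the identity matrix, and $\Tor=\Real/\Int$. A strategy is \emph{fully mixed} if all its entries are positive. We set $\sigma(z)=(1+e^{-z})^{-1}$ and $\lse(P)=\log\sum_ie^{P_i}$. The Kullback--Leibler divergence is $\KL$, and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes a constant that may change from line to line. It may depend on the game, but not on the step size.

\section{Preliminaries and problem formulation}\label{sec:prelim}
\subsection{Alternating Multiplicative Weights Updates}
Consider the game $\min_{x\in\Delta_n}\max_{y\in\Delta_n}x^\top Ay$. Given a step size $\eta>0$ and fully mixed $x_0,y_0$, AMWU is the iteration
\begin{equation}\label{eq:amwu}
\begin{aligned}
x_{t+1,i}&\propto x_{t,i}\exp\big(-\eta(Ay_t)_i\big),\\
y_{t+1,j}&\propto y_{t,j}\exp\big(\eta(A^\top x_{t+1})_j\big).
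\end{aligned}
\end{equation}
We measure its performance by the \emph{regret}
\begin{equation*}
R_T=\max_j\sum_{t=1}^{T}(A^\top x_t)_j-\min_i\sum_{t=0}^{T-1}(Ay_t)_i .
\end{equation*}
Thus $R_T/T$ is the duality gap of the averaged strategies. The total regret defined in \cite{wtp} differs from $R_T$ by at most $\max_{i,j}|A_{ij}|$, see \cite[Lemma 3.1]{wtp}.

Suppose that $(x^*,y^*)$ is a fully mixed equilibrium, and define the \emph{energy} $D_t=\KL(x^*\|x_t)+\KL(y^*\|y_t)$. The logits $Q_T=\log x_0-\eta A\sum_{t<T}y_t$ and $P_T=\log y_0+\eta A^\top\sum_{t=1}^Tx_t$ keep $\langle x^*,Q_T\rangle+\langle y^*,P_T\rangle$ constant. Hence $D_T$ equals $\lse(Q_T)+\lse(P_T)$ up to a constant, and along each trajectory
\begin{equation}\label{eq:regret}
\eta R_T=D_T+O(1).
\end{equation}

\begin{definition}[Bounded trajectory]
A trajectory of \eqref{eq:amwu} is \emph{bounded} if $\sup_{t\ge0}D_t<\infty$.
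\end{definition}

Equivalently, the logits stay bounded after their means are subtracted. By \eqref{eq:regret}, this is also equivalent to $R_T=O(1)$.

\subsection{Invariant curves}
A map of an annulus has the \emph{intersection property} if every closed graph over the angle meets its image. We use Moser's twist theorem in its smooth form \cite{moser} and in its analytic form with small twist \cite[\S32]{sm}.

\begin{proposition}\label{prop:twist}
\emph{i)} There is $\ell\in\mathbb N$ such that for each $\beta\ne0$ there is $\delta>0$ with the following property. Every smooth embedding of $\Tor\times[-1,1]$ in $\Tor\times\Real$ that has the intersection property and is $\delta$-close in $C^\ell$ to $(\theta,J)\mapsto(\theta+\beta J,J)$ has an invariant closed graph.

\emph{ii)} For all $c_0,\varepsilon>0$ there is $\delta>0$ with the following property. Let $0<\kappa\le1$, and let $\omega$ satisfy
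\begin{equation}\label{eq:dioph}
|k\omega/2\pi-l|\ge c_0\kappa k^{-2}\qquad(k\ge1,\ l\in\Int).
\end{equation}
Let $(\varphi,J)\mapsto(\varphi+\omega+\kappa J+f_1,J+f_2)$ have the intersection property, where $f_1,f_2$ are real analytic, $2\pi$-periodic in $\varphi$, and bounded by $\kappa\delta$ on the complex set $|\im\varphi|<10$, $|J|<1/2$. Then there is an invariant curve $\xi\mapsto(\xi+k_1(\xi),k_2(\xi))$ on which the map is $\xi\mapsto\xi+\omega$. The functions $k_1,k_2$ are real analytic, $2\pi$-periodic, and bounded by $\varepsilon$ on $|\im\xi|<5$.
\end{proposition}

\subsection{Problem formulation}
For the entropic regularizer, the conjecture of \cite{wtp} leads to the following question.

{\it Problem 1: Let $A=I_n$, whose unique equilibrium is uniform. Is every trajectory of \eqref{eq:amwu} bounded when the fixed step size $\eta$ is sufficiently small?}

\section{Main Results}\label{sec:main}
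We answer Problem 1 in Theorems \ref{th:two} and \ref{th:three}. All proofs are in the Appendix.

\begin{theorem}\label{th:two}
Let $A\in\Real^{2\times2}$ have a unique equilibrium, and let it be fully mixed. There is $\eta_A>0$ such that, for every $\eta\in(0,\eta_A]$, every trajectory of \eqref{eq:amwu} is bounded. In particular, $R_T=O(1)$.
\end{theorem}

The threshold $\eta_A$ does not depend on the initial strategies, however close they are to the boundary.

\begin{theorem}\label{th:three}
Let $n\ge3$ and $A=I_n$. There is $\eta_n>0$ such that, for every $\eta\in(0,\eta_n]$, there are fully mixed $x_0,y_0$ for which
\begin{equation*}
0<\liminf_{T\to\infty}\frac{R_T}{\sqrt T}\le\limsup_{T\to\infty}\frac{R_T}{\sqrt T}<\infty .
\end{equation*}
\end{theorem}

In other words, for $n\ge2$ the answer to Problem 1 is positive if and only if $n=2$. There is no conflict with the $O(\log T)$ bound of \cite{nk}, where the step size is chosen after the horizon.

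\begin{remark}[Key ingredients]
If one half of a separable Hamiltonian is affine, the symplectic Euler scheme translates one half of the state, while the other half becomes a sum of activation functions. This identity appears in the study of Hamiltonian neural networks \cite[proof of Theorem 1]{zakwan}. In AMWU it holds, up to a negligible error, whenever one strategy is almost pure. The resulting sum of sigmoids differs from the corresponding integral by the periodic function
\begin{equation}\label{eq:psi}
\psi_\lambda(\theta)=\frac{2\pi}{\lambda}\sum_{k\ge1}\frac{\sin2\pi k\theta}{\sinh(2\pi^2k/\lambda)} .
\end{equation}
Here $\theta$ is the time at which a player switches actions, and $\lambda$ is the change of the logit per iteration. Each switch therefore gives the energy a tiny kick, whose sign depends on $\theta$ modulo $1$.

With two actions, invariant curves prevent the kicks from adding up. With three actions, the players spend a long part of each cycle oscillating in a $2\times2$ subgame. The amplitude of this oscillation shifts the later switching times. We show that the amplitude can be prescribed anew in every cycle, so that every cycle gains energy.
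\end{remark}

\begin{remark}[Related techniques]
Applying the twist theorem near infinity is a classical way to prove boundedness of forced oscillators \cite{dz,ll}. A decomposition of $2\times2$ learning dynamics into quadrants is used in \cite{bp19}. The trajectory of Theorem \ref{th:three} is an instance of Arnold diffusion \cite{arnold}. Its mechanism, a choice among excursions that shift the phase at high energy, is that of the acceleration theorems going back to Mather \cite{bt,dls,gt}. Those theorems require nondegeneracy or genericity hypotheses, whereas here the map is given and the kicks are exponentially small. We estimate them by continuation to complex time, as in the theory of separatrix splitting \cite{gl}.
\end{remark}

\subsection{Consequences for modified energies}
The conjecture in \cite{wtp} leaves open which energies count as nice. The next result rules out the natural regularity assumptions. Let $f$ be the restriction of $\lse$ to the hyperplane $\{\sum_iP_i=0\}\cong\Real^{n-1}$. It is real analytic, strictly convex and coercive, and its derivatives of every positive order are bounded.

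\begin{corollary}\label{cor:energy}
For $n\ge3$ and $\eta\in(0,\eta_n]$, the scheme
\begin{equation}\label{eq:euler}
Q_{t+1}=Q_t-\eta\nabla f(P_t),\quad P_{t+1}=P_t+\eta\nabla f(Q_{t+1})
\end{equation}
has an unbounded orbit. Consequently, no coercive real function is conserved, or even nonincreasing, along all its orbits.
\end{corollary}

In particular, the route to bounded regret through an exactly conserved modified energy at bounded distance from $D_t$, suggested by \cite{bgp,kww}, is unavailable for AMWU in general.

\begin{remark}[Scope]
The initial strategies in Theorem \ref{th:three} depend on $\eta$ and are very close to the boundary. We make no claim about typical initial strategies. The thresholds $\eta_A$ and $\eta_n$ are not made explicit.
\end{remark}

\section{Numerical Example}\label{sec:example}
The largest kicks in the identity game are governed by the first coefficient of $\psi_\eta$, namely
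\begin{equation}\label{eq:K}
K=\frac{2\pi}{\eta\sinh(2\pi^2/\eta)} .
\end{equation}
Evaluating \eqref{eq:K} at $\eta=1$, $0.5$ and $0.1$ gives approximately $3\cdot10^{-8}$, $2\cdot10^{-16}$ and $2\cdot10^{-84}$. Along our trajectory, the net gain of regret per cycle is between $K^2/n$ and $O(K)$. For small step sizes this is far below double precision, so simulations such as those in \cite{wtp} should not be expected to detect it.

\section{Conclusion and Future Work}\label{sec:conclusion}
We showed that AMWU with a small fixed step size has only bounded trajectories in the identity game with two actions, and has trajectories with regret $\Theta(\sqrt T)$ with three or more. It remains to determine whether the unbounded trajectories have positive measure, and whether they can start in a compact set that is independent of the step size. It would also be useful to know whether Theorem \ref{th:three} extends to generic $3\times3$ games with a fully mixed equilibrium.

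\appendix

Throughout, we place $x_t$ at time $t$ and $y_t$ at time $t+\half$. The \emph{state} at an integer time $t$ is the pair $(x_t,y_t)$, written in logit coordinates. The iteration is invertible, so trajectories are defined for all $t\in\Int$.

\subsection{Two preliminary lemmas}

\begin{lemma}\label{lem:switch}
Let $\Grid$ be $\Int$ or $\Int+\half$, and suppose that
\begin{equation*}
z_{t+1/2}-z_{t-1/2}=\alpha w_t+\beta(1-w_t),\qquad t\in\Grid,
\end{equation*}
where $w_t$ tends exponentially to $1$ at $-\infty$ and to $0$ at $+\infty$. Then $z$ is asymptotic to two lines, of slopes $\alpha$ and $\beta$, that agree at the time
\begin{equation*}
\theta^*=\lim_{m\to\infty,\ m\in\Grid+1/2}\Big(\sum_{|t|<m}w_t-m\Big).
\end{equation*}
If $w_t=\sigma(\lambda(\theta-t))$, then $\theta^*=\theta+\psi_\lambda(\theta)$ for $\Grid=\Int$, and $\theta^*=\theta+\psi_\lambda(\theta+\half)$ for $\Grid=\Int+\half$.
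\end{lemma}
\begin{proof}
Summing the increments gives $z_m-z_{-m}=\alpha(m+\theta^*)+\beta(m-\theta^*)+o(1)$, which is the first claim. Since $\int\sigma'(z)e^{-i\xi z}dz=\pi\xi/\sinh\pi\xi$, Poisson summation gives, for $\Grid=\Int$,
\begin{equation*}
\frac{d\theta^*}{d\theta}=\sum_{t}\lambda\sigma'(\lambda(\theta-t))=1+\psi_\lambda'(\theta).
\end{equation*}
By symmetry, $\theta^*=0$ at $\theta=0$. The other grid is a shift of this one.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $z_{t+1}=G_t(z_t)$ for $0\le t<m$. Suppose that, on a complex ball of fixed radius about each $z_t$, the maps $F_t,G_t$ are holomorphic, $|D^2G_t|\le C$, and $|F_t-G_t|\le\delta$. Suppose also that every product of consecutive matrices $DG_t(z_t)$ has norm at most $M\ge1$. Put $\varrho=c/(mM^2)$, with $c>0$ a small constant, and assume $m\delta\le\varrho$. Then the derivatives of order $j\ge0$ of $F_{m-1}\circ\dots\circ F_0$ and $G_{m-1}\circ\dots\circ G_0$ at $z_0$ differ by $O(mM\delta\varrho^{-j})$.
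\end{lemma}
\begin{proof}
Start both iterations at a complex point within $\varrho$ of $z_0$. By variation of constants and induction, both orbits stay within $M(\varrho+m\delta+Cm(3M\varrho)^2)\le3M\varrho$ of $z_t$. Their largest distance $e$ from each other then satisfies $e\le mM(\delta+3CM\varrho e)$, so $e\le2mM\delta$. Cauchy's estimates finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:two}}
Let $\sigma(q)$ and $\sigma(p)$ be the probabilities of the first action in $x$ and $y$. After relabeling the actions, $h=\eta(A_{11}-A_{12}-A_{21}+A_{22})$ is positive, and \eqref{eq:amwu} reads
\begin{equation*}
\begin{aligned}
p_{t+1/2}-p_{t-1/2}&=h(\sigma(q_t)-x_1^*),&&t\in\Int,\\
q_{t+1/2}-q_{t-1/2}&=-h(\sigma(p_t)-y_1^*),&&t\in\Int+\half .
\end{aligned}
\end{equation*}
One iteration is an area-preserving diffeomorphism $F$ of $\Real^2$. We assume $h\le1$.

{\it Motion far from the origin.} Deep inside a quadrant, $F$ is exponentially close to a translation, whose orbits we call free motions. Distant orbits visit the four quadrants cyclically. Let $\theta_j$ be the successive times at which $p$ or $q$ vanishes, and let $hv_j$ be the speed of the vanishing variable. The sequence $v_j$ has period four and runs through $1-x_1^*$, $1-y_1^*$, $x_1^*$, $y_1^*$. A free motion is determined by the two times $\theta_j,\theta_{j+1}$ at which it meets the axes.

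Consider the leg from the middle of one quadrant to the middle of the next, and replace the sigmoid of the variable that does not vanish by $0$ or $1$. The vanishing variable is then affine in $t$, and Lemma \ref{lem:switch} applies to the other. It gives $v_{j-1}(\theta_j^*-\theta_{j-1})=v_{j+1}(\theta_{j+1}-\theta_j^*)$. In terms of $L_j=v_jv_{j+1}(\theta_{j+1}-\theta_j)$, this is
\begin{equation}\label{eq:standard}
\begin{aligned}
L_j&=L_{j-1}+v_j(v_{j-1}+v_{j+1})\psi_{hv_j}(\theta_j+\epsilon_j),\\
\theta_{j+1}&=\theta_j+L_j/(v_jv_{j+1}),
\end{aligned}
\end{equation}
with $\epsilon_j\in\{0,\half\}$. Fix $h$ and let $L=L_0\to\infty$. A leg has $O(L)$ steps, and the replacement is exponentially small in $L$. The simplified dynamics are triangular, so Lemma \ref{lem:compare} applies with $M=O(L)$. Hence the true dynamics obey \eqref{eq:standard} up to errors that are exponentially small in $L$, in $C^\ell$.

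{\it The return map.} A \emph{marked orbit} is an orbit together with one of its passages through the half-line $p=q>0$, far from the origin. At each integer time of this passage, take the pair $(\theta_0,\theta_1)$ of the free motion through the current state. Average these pairs with weights proportional to $\chi(p-q)$, where $\chi\ge0$ is smooth, compactly supported, and positive on $[-2,2]$. As a function of the state at any one time of the passage, the average is exponentially $C^\ell$-close to an affine isomorphism. It therefore gives smooth coordinates $(\theta,L)=(\theta_0,L_0)$ on the marked orbits with $L$ large. In these coordinates, delaying an orbit by one step is exactly $\theta\mapsto\theta+1$.

Moving the mark to the next passage thus defines a smooth embedding $\Ret$ of a half-cylinder $\Tor\times(L_*,\infty)$. By \eqref{eq:standard},
\begin{equation}\label{eq:return}
\Ret(\theta,L)=(\theta+\beta L,L)+E(\theta,L),
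\end{equation}
where $\beta=\sum_{j=0}^3(v_jv_{j+1})^{-1}$ depends only on $A$. By \eqref{eq:psi}, $\|\psi_\lambda\|_{C^\ell}\to0$ as $\lambda\to0$. Hence $\|E\|_{C^\ell}$ is as small as we wish, provided that $h$ is small and $L$ is large in terms of $h$.

{\it Intersection property.} Write $F^*(p\,dq)-p\,dq=dS$. Lift a simple closed curve around the cylinder to an arc of marked orbits, and evaluate them at time $0$. With a suitable orientation, this gives a planar arc from a point $z$ to $F(z)$. Assign to the curve the number $\int p\,dq-S(z)$. It does not depend on the lift. It is unchanged by $\Ret$, which only moves the mark. Evaluation at time $0$ is a local diffeomorphism, so $dp\wedge dq$ induces an area form on the cylinder. By Stokes' theorem, the numbers of two disjoint curves differ by the area between them, which is not zero. Thus every such curve meets its image.

{\it Conclusion.} Apply Proposition \ref{prop:twist}~\emph{i)} to \eqref{eq:return} on the annuli $|L-k/\beta|\le1$, $k\in\mathbb N$. For all small $h$, we obtain invariant graphs at arbitrarily large heights. Since $\Ret$ is an embedding that changes $L$ by at most $1$, it preserves the two sides of each graph. An unbounded orbit would have passages above arbitrarily high graphs. All its earlier passages would lie above these graphs too, so its entire past would be arbitrarily far from the origin. This is impossible. \hfill\QEDclosed

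\subsection{Proof of Theorem \ref{th:three}}
We restrict the dynamics to four dimensions, describe one cycle at high energy, and then select the trajectory by nested arcs.

\subsubsection{Reduction}
Put
\begin{equation*}
\gamma=1/(n-1)\le\half,\qquad h=\gamma\eta,
\end{equation*}
so that $(1+\gamma)/\gamma=n$. Let $b_1=\sqrt{n-2}$ and $b_2=\dots=b_{n-1}=-1/\sqrt{n-2}$, and define
\begin{equation*}
Z(r)=\gamma\sum_{i<n}e^{rb_i},\qquad g=\log Z .
\end{equation*}
Then $g$ is the cumulant generating function of a two-valued random variable with mean $0$ and variance $1$. Consider the strategies
\begin{equation*}
\begin{aligned}
y&\propto(e^{rb_1},\dots,e^{rb_{n-1}},e^p/\gamma),\\
x&\propto(e^{sb_1},\dots,e^{sb_{n-1}},e^q/\gamma).
\end{aligned}
\end{equation*}
These are exactly the fully mixed strategies whose entries $2,\dots,n-1$ coincide, so \eqref{eq:amwu} preserves this form. The last action has probability $X=\sigma(q-g(s))$ in $x$ and $Y=\sigma(p-g(r))$ in $y$. Writing $\partial z_t=z_{t+1/2}-z_{t-1/2}$, we obtain
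\begin{equation}\label{eq:reduced}
\begin{aligned}
\partial p&=\eta X-h(1-X),&\partial r&=h(1-X)g'(s),\\
\partial q&=-\eta Y+h(1-Y),&\partial s&=-h(1-Y)g'(r).
\end{aligned}
\end{equation}
Here $(q,s)$ is defined on $\Int$ and $(p,r)$ on $\Int+\half$. The \emph{reversal} $\Rev$, which exchanges $(p,r)$ with $(q,s)$ and replaces $t$ by $\half-t$, maps solutions to solutions.

Replacing $X$ and $Y$ by $0$ or $1$ gives four \emph{free motions}, one for each quadrant of the $(p,q)$-plane. They are listed in Table \ref{tab:phases}. Phase $j$ lasts from $\theta_j$ to $\theta_{j+1}$, and the constants in its row are its \emph{data}. Phase $3$ is followed by a new phase $0$, with data $(\theta_4,\theta_5,\rho^+,\zeta^+)$. In phase $1$, the pair $(r,s)$ is an orbit $u$ of the \emph{oscillator}
\begin{equation}\label{eq:osc}
\partial r=hg'(s),\qquad\partial s=-hg'(r).
\end{equation}

\begin{table*}[t]
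\centering
\begin{tabular}{c|c|c|c|c|c}
\hline
Phase&$(Y,X)$&$p_t$&$q_t$&$r_t$&$s_t$\\
\hline
0&$(1,0)$&$h(\theta_1-t)$&$\eta(\theta_0-t)$&$\rho+h(t-\theta_1)g'(\zeta)$&$\zeta$\\
1&$(0,0)$&$h(\theta_1-t)$&$h(t-\theta_2)$&\multicolumn{2}{c}{an orbit $u$ of \eqref{eq:osc}}\\
2&$(0,1)$&$\eta(t-\theta_3)$&$h(t-\theta_2)$&$\hat\zeta$&$\hat\rho-h(t-\theta_2)g'(\hat\zeta)$\\
3&$(1,1)$&$\eta(t-\theta_3)$&$\eta(\theta_4-t)$&$\hat\zeta$&$\zeta^+$\\
\hline
\end{tabular}
\caption{The free motions of \eqref{eq:reduced}.}
\label{tab:phases}
\end{table*}

\subsubsection{The oscillator}
We describe an orbit of \eqref{eq:osc} by the points $u_t=(\half(r_{t-1/2}+r_{t+1/2}),s_t)$, $t\in\Int$. Then $u_{t+1}=\Phi(u_t)$, where $\Phi$ is the St\"ormer--Verlet map of the Hamiltonian $g(r)+g(s)$.

\begin{lemma}\label{lem:circles}
Fix $J\in[1,8]$. For small $h$, the map $\Phi$ has an invariant circle $\Circ_J=U(\Real)$ with the following properties.

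\emph{i)} $U$ is $2\pi$-periodic, holomorphic and $O(\sqrt h)$ on $|\im\xi|\le4$. Moreover, $\Phi(U(\xi))=U(\xi+\omega)$ with $\omega=h+O(h^2)$.

\emph{ii)} $U(\xi)/\sqrt h\to\sqrt{2J}(\cos\xi,-\sin\xi)$ in $C^1$ as $h\to0$.

\emph{iii)} $\Rev$ maps orbits on $\Circ_J$ to orbits on $\Circ_J$.

\emph{iv)} There are analytic coordinates $(\varphi,I)$ near $\Circ_J=\{I=0\}$ and a number $\nu\ne0$ such that
\begin{equation}\label{eq:normal}
\Phi(\varphi,I)=\big(\varphi+\omega+\nu I+O(I^2),\ I+O(I^3)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\kappa_j=g^{(j)}(0)$. A two-valued variable with variance $1$ has $\kappa_4=\kappa_3^2-2$. The increasing solution of $g(r)=v^2/2$ is
\begin{equation*}
r=v-\tfrac{\kappa_3}{6}v^2+\tfrac{\nu_0}{6}v^3+O(v^4),\quad\nu_0=\tfrac{5\kappa_3^2-3\kappa_4}{12}>0.
\end{equation*}
Substituting this in both variables shows that $\{g(r)+g(s)\le e\}$ has area $2\pi e+\pi\nu_0e^2+O(e^3)$. The frequency of the Hamiltonian flow at level $e$ is therefore $1-\nu_0e+O(e^2)$.

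An analytic area-preserving change of variables, tangent to the identity at $0$, turns the Hamiltonian into a function of $|u|^2$ \cite{vey}. In the new variables write $u=\sqrt{2hJ'}(\cos\varphi,-\sin\varphi)$. On a complex neighborhood of $0$, $\Phi$ differs from the time-$h$ flow by $O(h^3|u|)$. Hence, for $|\im\varphi|<10$ and $|J'-J|<3/4$,
\begin{equation}\label{eq:smalltwist}
\Phi(\varphi,J')=(\varphi+h-\nu_0h^2J',\,J')+O(h^3).
\end{equation}
This map preserves area and fixes the origin, so it has the intersection property.

Put $\kappa=\nu_0h^2$. In an interval of length at most $\kappa$, the numbers violating \eqref{eq:dioph} have measure at most $Cc_0\kappa$. Given $\varepsilon>0$, we can thus choose $c_0$ independently of $h$, and $J_*$ within $\varepsilon$ of $J$, such that $\omega=h-\kappa J_*$ satisfies \eqref{eq:dioph}. Since $h^3=o(\kappa)$, Proposition \ref{prop:twist}~\emph{ii)} applies in the variable $J_*-J'$. Letting $\varepsilon\to0$ slowly with $h$ proves \emph{i)} and \emph{ii)}.

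By \eqref{eq:smalltwist}, $\Phi$ is a monotone twist map. The reversal acts on $u_0$ as the exchange of coordinates, up to an analytic error $O(h|u_0|)$, and conjugates $\Phi$ to $\Phi^{-1}$. Hence $\Rev\Circ_J$ is an invariant graph with the same irrational rotation number as $\Circ_J$. Two such graphs of a twist map cannot be disjoint \cite[Section 13.2]{kh}. Every orbit on either graph is dense in it, so they coincide. This proves \emph{iii)}.

Finally, straighten $\Circ_J$ by a symplectic change of variables that preserves vertical lines and uses $\xi$ as the angle. The map becomes $(\varphi+\omega+\alpha(\varphi)I+O(I^2),I+O(I^2))$, and $\alpha$ has constant sign by the twist property. By \eqref{eq:dioph}, the equation $k(\varphi+\omega)-k(\varphi)=\nu-\alpha(\varphi)$ has an analytic solution, where $\nu\ne0$ is the mean of $\alpha$. Conjugating by the time-one flow of $k(\varphi)I^2/2$ replaces $\alpha$ by $\nu$. Preservation of area then forces the $I^2$ term of the second component to vanish.
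\end{proof}

\subsubsection{The slow switches}
Between phases $0$ and $1$ we set $X=0$ in \eqref{eq:reduced}. Then $p_t=-\tau_t$, where $\tau_t=h(t-\theta)$ and $\theta=\theta_1$, and
\begin{equation}\label{eq:switched}
\partial r=hg'(s),\qquad\partial s=-h\frac{Z'(r)}{Z(r)+e^{-\tau}} .
\end{equation}
Lemma \ref{lem:switch} applies to $q$ with $w_t=Y_t$. It gives $\theta^*=\theta+a$, with the \emph{delay}
\begin{equation}\label{eq:delay}
a=\psi_h(\theta+\half)+\sum_{t\in\Int+1/2}\big[\sigma(-\tau_t-g(r_t))-\sigma(-\tau_t)\big].
\end{equation}

\begin{lemma}\label{lem:slow}
Let $h$ be small. To each orbit $u$ inside $\Circ_8$ and each $\theta\in\Real$ there corresponds a solution of \eqref{eq:switched} that is asymptotic to $u$ at $+\infty$, and to $(\rho+\tau_tg'(\zeta),\zeta)$ at $-\infty$ for some $\rho,\zeta$. The map $\Sc(u,\theta)=(\rho,\zeta,a)$ is invariant under a common integer time shift of $u$ and $\theta$. For $|\theta|\le2$, regard it as a function of $\bar u=u_0/\sqrt h$ and $\theta$.

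\emph{i)} $\Sc$ is $C^2$. The distance of the solution from its two asymptotes is $O(e^{-|\tau_t|/2})$, and so are the first derivatives of the difference.

\emph{ii)} As $h\to0$, we have $(\rho,\zeta)/\sqrt h\to W\bar u$ and $a\to-\half(|\bar u|^2-(W\bar u)_2^2)$, where $W$ is a fixed invertible matrix. The convergence is $C^1$ in $\bar u$ and uniform in $\theta$.

\emph{iii)} Fix $J\in[1,2]$. For each $\theta$, the function $\zeta$ has exactly one zero on $\Circ_J$ with $\rho>0$, and it is simple. The delay $a_J(\theta)$ at this zero tends to $-J$ uniformly as $h\to0$, and for all $\theta,\theta'\in\Real$,
\begin{equation}\label{eq:flat}
|a_J(\theta)-a_J(\theta')|\le Ch^{-1}e^{-2\pi^2/h}\le C\eta K^2 .
\end{equation}
\end{lemma}
\begin{proof}
A bar denotes division by $\sqrt h$. We treat together the real case in the statement and the complex case
\begin{equation}\label{eq:strip}
|\im\theta|\le\pi/h-B,\qquad u_t=U(\xi+(t-\theta)\omega),
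\end{equation}
where $\xi$ is real and $B$ is a large constant chosen below. In both cases $\bar u_t$ is bounded, by Lemma \ref{lem:circles}. We may assume $|\re\theta|\le2$. The solution is built backward in time.

{\it Right tail.} On bounded complex sets in the scaled variables, $D\Phi^{\pm1}$ is a rotation up to $O(h^{3/2})$. For $\re\tau_t\ge1$, a step of \eqref{eq:switched} differs from $\Phi$ by $O(he^{-\re\tau_t})$. Let $z^m$ be the scaled solution that equals $\bar u_m$ at time $m$. For $t\le m$ and $\re\tau_t\ge\tau_+$, with $\tau_+$ a large constant, Gronwall's inequality gives
\begin{equation*}
\begin{aligned}
|z^m_t-\bar u_t|&\le Ce^{-\re\tau_t},\\
|z^{m+1}_t-z^m_t|&\le Che^{-(1-C\sqrt h)\re\tau_m}.
\end{aligned}
\end{equation*}
We define the solution as the limit of $z^m$. This definition commutes with integer time shifts, and in case \eqref{eq:strip} the limit is holomorphic in $\theta$. In the real case, the second bound persists under complex changes of $\bar u_0$ of size $e^{-C\sqrt h\tau_m}$, and of $\theta$ of size $1$. Cauchy's estimates then give convergence in $C^2$ and the rate in \emph{i)}, uniformly in $h$.

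{\it Middle part.} For $|\re\tau_t|\le\tau_+$, let $d_t\ge Bh$ be the distance from $\tau_t$ to $\{\pm i\pi\}$. As long as $h|\bar r|^2/d_t$ and $\sqrt h|\bar s|$ are small,
\begin{equation*}
\partial\bar r=h\bar s\big(1+O(\sqrt h|\bar s|)\big),\qquad\partial\bar s=-h\sigma(\tau)\bar r+e_t,
\end{equation*}
with $|e_t|\le C(h^{3/2}|\bar r|^2/d_t+h^2|\bar r|^3/d_t^2)$. Let $\Lambda_t$ solve $\partial\Lambda=h\sigma(\tau)$ and vanish at the right end of this range. Comparison with the primitive $\log(1+e^\tau)$ gives $|\Lambda_t|\le C(1+|\log d_t|)$. Therefore $\sum_th(1+|\Lambda_t|)^2\le C$, with $C$ independent of $B$.

The variable $V_t=\bar s_t+\Lambda_t\bar r_{t+1/2}$ satisfies $V_t-V_{t-1}=\Lambda_t\partial\bar r_t+e_{t-1/2}$. Hence $N_t=|\bar r_{t+1/2}|+|V_t|$ obeys
\begin{equation*}
N_{t-1}\le\big(1+2h(1+|\Lambda_t|)^2\big)N_t+|e_{t-1/2}| .
\end{equation*}
It follows that $N_t\le C_1$, with $C_1$ independent of $B$ and $h$, as long as $\sum|e_t|\le1$. Conversely, while $N_t\le C_1$,
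\begin{equation*}
\sum|e_t|\le C\big(C_1^2\sqrt h\log(1/h)+C_1^3/B\big).
\end{equation*}
Choose $B$ large and then $h$ small. This sum is then below $1$, and both smallness conditions hold because $|\bar s|\le CC_1\log(1/h)$. By induction, $\bar r$ is bounded on the whole range, and $\bar s$ is bounded at its left end.

{\it Left tail.} We have $|Z(r)|\le e^{C|r|}$ and $|Z'(r)|\le C|r|e^{C|r|}$ for all complex $r$. For $\re\tau_t\le-\tau_+$, and as long as $|\bar r|=O(|\tau|)$, this gives $|\partial\bar s|\le Che^{-3|\tau|/4}|\bar r|$. Gronwall's inequality keeps $\bar s$ and $\bar r/|\tau|$ bounded. Summing twice shows that $\rho$ and $\zeta$ exist, are $O(\sqrt h)$, and are approached at the rate in \emph{i)}. These bounds hold on complex neighborhoods, so they also hold for derivatives. This proves \emph{i)}.

{\it Proof of ii).} In the real case the tails are small in $C^1$, uniformly in $h$. On bounded $\tau$-intervals, the scaled scheme converges in $C^1$ to the linear system $\dot{\bar r}=\bar s$, $\dot{\bar s}=-\sigma(\tau)\bar r$. Let $W$ be the matrix that sends its data at $+\infty$ to its data at $-\infty$. It has determinant $1$. By \eqref{eq:delay}, $a\to-\half\int\sigma'\bar r^2d\tau$. The integrand is the derivative of $\sigma\bar r^2+\bar s^2$, which gives the stated limit.

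{\it Proof of iii).} All claims except \eqref{eq:flat} follow from \emph{ii)} and Lemma \ref{lem:circles}~\emph{ii)}. For fixed real $\xi$, the functions $\bar\zeta$ and $a-\psi_h(\theta+\half)$ are holomorphic and $1$-periodic in $\theta$ on the strip \eqref{eq:strip}. The first is $O(1)$. The second is $O(1/h)$: in \eqref{eq:delay}, the middle part contributes $O(\sum h/d_t^2)=O(1/h)$ and the tails contribute $O(1)$.

Shifting the contour, the $k$-th Fourier coefficients gain a factor $e^{-2\pi|k|(\pi/h-B)}$. Using also \eqref{eq:psi}, we find that over real $\theta$ the functions $\bar\zeta$ and $ha$ vary by $O(e^{-2\pi^2/h})$. By \emph{ii)}, $|\partial\bar\zeta/\partial\xi|$ is bounded below near the zero, and $\partial a/\partial\xi$ is bounded. The zero therefore moves by $O(e^{-2\pi^2/h})$, which gives the first inequality in \eqref{eq:flat}. The second follows from $h=\gamma\eta\le\eta/2$ and $K\ge4\pi\eta^{-1}e^{-2\pi^2/\eta}$.
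\end{proof}

\subsubsection{One cycle}
At each of the four switches, replace the probability, $X$ or $Y$, of the player who does not switch by $0$ or $1$. For the first switch, Lemmas \ref{lem:switch} and \ref{lem:slow} give
\begin{equation}\label{eq:s1}
\begin{aligned}
(\rho,\zeta,a)&=\Sc(u,\theta_1),\\
\gamma(\theta_2-\theta_1)&=\theta_1-\theta_0+(1+\gamma)a .
\end{aligned}
\end{equation}
By Lemma \ref{lem:slow}~\emph{ii)}, the first line can be solved smoothly for $u$. The second switch is the reversal of the first, so
\begin{equation}\label{eq:s2}
\begin{aligned}
(\hat\rho,\hat\zeta,\hat a)&=\Sc(\Rev u,\half-\theta_2),\\
\gamma(\theta_2-\theta_1)&=\theta_3-\theta_2+(1+\gamma)\hat a .
\end{aligned}
\end{equation}
At the third switch $X=1$, so $r$ is constant and $p$ is affine. Lemma \ref{lem:switch}, applied to $q$ and $s$, gives
\begin{equation}\label{eq:s3}
\begin{aligned}
\theta_3^*&=\tilde\theta_3+\psi_\eta(\tilde\theta_3+\half),\qquad\tilde\theta_3=\theta_3+g(\hat\zeta)/\eta,\\
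\theta_4&=\theta_3^*+\gamma(\theta_3^*-\theta_2),\\
\zeta^+&=\hat\rho-h(\theta_3^*-\theta_2)g'(\hat\zeta).
\end{aligned}
\end{equation}
At the fourth switch $Y=1$, and in the same way
\begin{equation}\label{eq:s4}
\begin{aligned}
\theta_4^*&=\tilde\theta_4+\psi_\eta(\tilde\theta_4),\qquad\tilde\theta_4=\theta_4-g(\zeta^+)/\eta,\\
\theta_5&=\theta_4^*+(\theta_4^*-\theta_3)/\gamma,\\
\rho^+&=\hat\zeta+h(\theta_5-\theta_4^*)g'(\zeta^+).
\end{aligned}
\end{equation}
If $\theta_1-\theta_0=L+O(1)$, the four phases therefore last $L$, $L/\gamma$, $L$ and $\gamma L$ steps, up to $O(1)$.

For a true solution of \eqref{eq:reduced}, the \emph{data} in a phase are those of the free motion that has the same state at a chosen integer time, within $O(1)$ of the middle of the phase. A \emph{leg} is the interval between two consecutive chosen times. In \eqref{eq:s1} and \eqref{eq:s2}, the coordinate of the free orbit $u$ is its point at an integer time near $\theta_1$ and near $\theta_2$, respectively.

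\begin{lemma}\label{lem:legs}
Fix a small $\eta$ and let $L\to\infty$. On every leg along which $|r|+|s|=O(\sqrt L)$, with $u$ inside $\Circ_8$, the true map from data to data differs from the corresponding map \eqref{eq:s1}--\eqref{eq:s4} by $O(e^{-hL/10})$ in $C^1$.
\end{lemma}
\begin{proof}
Along a leg of the simplified solution, the variable $p$ or $q$ that does not change sign has modulus at least $hL/2-O(1)$. The replacement of $X$ or $Y$ therefore changes each step by $O(e^{-hL/3})$ on a fixed complex neighborhood. At both ends of the leg, the simplified solution is $O(e^{-hL/4})$-close in $C^1$ to the free motions. This follows from Lemma \ref{lem:slow}~\emph{i)} for the first two legs, and from the tails of $\sigma$ for the last two.

It remains to bound the amplification of these errors. On the last two legs the simplified dynamics are triangular, so Lemma \ref{lem:compare} holds with $M=O(L)$. On the first leg, $p$ drives $(r,s)$, and these drive $q$. The linearization in $(r,s)$ is an exponentially decaying perturbation of a shear for $\tau<0$, and of a matrix of norm $1+O(h^{3/2})$ for $\tau>0$. Hence $M=O(L^Ce^{Ch^{3/2}L})$. The second leg is symmetric. The first two derivatives of the conversions between states and data are bounded by a fixed power of the same quantity. By Lemma \ref{lem:compare}, the total error is $O(L^Ce^{Ch^{3/2}L-hL/4})$, which proves the claim for small $h$.
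\end{proof}

\subsubsection{The gain}
When $\hat\zeta=\zeta^+=0$, equations \eqref{eq:s3} and \eqref{eq:s4} reduce to
\begin{equation}\label{eq:gain}
\theta_5-\theta_4=\theta_3-\theta_2+n\,\Psi_\beta(\theta_3+\half),
\end{equation}
where $\beta=\gamma(\theta_3-\theta_2)-\half$ and
\begin{equation*}
\Psi_\beta(\theta)=\psi_\eta(\theta)+\psi_\eta\big(\theta+\beta+(1+\gamma)\psi_\eta(\theta)\big).
\end{equation*}
For some $\beta$ the two kicks cancel to first order. The next lemma shows that a gain is nevertheless always available.

\begin{lemma}\label{lem:gain}
For small $\eta$ and every $\beta\in\Real$, there is an interval of length $1/12$ on which $\Psi_\beta\ge K^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:psi}, $\psi_\eta(\theta)=K\sin2\pi\theta+O(\eta K^2)$. Hence
\begin{equation*}
\begin{aligned}
\Psi_\beta(\theta)={}&2K\cos(\pi\beta)\sin(2\pi\theta+\pi\beta)+O(\eta K^2)\\
&+2\pi(1+\gamma)K^2\cos(2\pi\theta+2\pi\beta)\sin2\pi\theta .
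\end{aligned}
\end{equation*}
If $|\cos\pi\beta|\ge\sqrt K$, the first term is at least $K^{3/2}$ on an interval of length $1/3$, and it dominates the others. Otherwise, the last term is $-\pi(1+\gamma)K^2\sin4\pi\theta+o(K^2)$. It then exceeds $\frac32K^2$ on an interval of length $1/6$ and on its translate by $1/2$. The first term has constant sign on a subinterval of length $1/12$, and changes sign under this translation. We take the copy on which it is nonnegative.
\end{proof}

\subsubsection{Selection of the trajectory}
Let $\bar u_*$ be the unit vector with $W\bar u_*=(\mu,0)$ and $\mu>0$. An \emph{admissible arc of level $L$} is a $C^1$ arc of states at a common integer time $t$ with the following properties. Its phase $0$ data are functions of $\rho\in[\mu\sqrt h,3\mu\sqrt h]$. They satisfy $|t-\half(\theta_0+\theta_1)|\le1$ and
\begin{equation*}
|\theta_1-\theta_0-L|,\ |\zeta|,\ \Big|\frac{d\theta_0}{d\rho}\Big|,\ \Big|\frac{d\theta_1}{d\rho}\Big|,\ \Big|\frac{d\zeta}{d\rho}\Big|\ \le L^{-1/2}.
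\end{equation*}

\begin{lemma}\label{lem:step}
For each small $\eta$ there is $L_0$ with the following property. Every admissible arc of level $L\ge L_0$ has a closed subarc that one cycle carries onto an admissible arc of some level $L^+\in[L+K^2,L+1]$.
\end{lemma}
\begin{proof}
Fix $\eta$, and let $o(1)$ refer to $L\to\infty$. After an integer time shift, $|\theta_1|\le2$ on the arc, and $\theta_1$ is constant up to $o(1)$. Choose $J$ in a fixed grid of $[1,2]$ of mesh $1/(100n)$ such that
\begin{equation}\label{eq:aim}
\theta_1+nL-nJ+\half
\end{equation}
is, modulo $1$, within $1/100$ of the midpoint of the interval of Lemma \ref{lem:gain} for $\beta=\gamma L-\half$. Only finitely many circles $\Circ_J$ occur, so the estimates below are uniform. We shrink the arc three times. Each time, the data entering the next leg have bounded derivatives in the current parameter, so the errors of Lemma \ref{lem:legs} are negligible.

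{\it Winding around the circle.} By \eqref{eq:s1} and Lemma \ref{lem:slow}~\emph{ii)}, the curve $u_0(\rho)/\sqrt h$ is $C^1$-close to the segment from $\bar u_*$ to $3\bar u_*$. Thus $u_0(\rho)$ crosses $\Circ_J$ transversally at some $\rho_*$. There $\zeta=o(1)$, so $a=a_J(\theta_1)+o(1)$.

Let $m$ be the integer nearest to $\theta_2(\rho_*)$. Restrict to $\rho=\rho_*+v/m$ with $|v|\le v_0$, where $v_0$ is independent of $L$. As functions of $v$, the quantities $\theta_1,\theta_2,a$ are constant up to $o(1)$ in $C^1$. In the variables $(\varphi,\tilde I)=(\varphi,mI)$, the map \eqref{eq:normal} is $(\varphi+\omega+\nu\tilde I/m,\tilde I)+O(m^{-2})$ in $C^1$ on bounded sets. Hence
\begin{equation*}
\Phi^m(\varphi,\tilde I)=(\varphi+m\omega+\nu\tilde I,\tilde I)+O(1/m)
\end{equation*}
in $C^1$. By transversality, $\tilde I$ is $C^1$-close to a multiple of $v$ whose coefficient is bounded away from zero. For $v_0$ large, $v\mapsto u_m$ is therefore $o(1)$-close in $C^1$ to a regular parametrization that runs at least twice around $\Circ_J$.

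Now use \eqref{eq:s2}, Lemma \ref{lem:circles}~\emph{iii)} and Lemma \ref{lem:slow}~\emph{iii)}. They give a zero of $\hat\zeta(v)$, with derivative bounded away from $0$, at which $\hat a=a_J(\half-\theta_2)+o(1)$. Near this zero we take $\hat\zeta$ as the parameter. The derivatives of $\theta_2,\theta_3,\hat\rho$ with respect to $\hat\zeta$ are bounded.

{\it Restoring the arc.} On any range $\hat\zeta=O(1/L)$, equation \eqref{eq:s3} gives $d\zeta^+/d\hat\zeta=-hL(1+o(1))$. Since $\zeta^+$ is bounded at $\hat\zeta=0$, it covers $[-1,1]$ within such a range. We take $\zeta^+$ as the parameter. The derivatives of $\theta_3,\theta_4,\hat\zeta$ are now $O(1/L)$.

On any range $\zeta^+=O(1/L)$, equation \eqref{eq:s4} shows that $\theta_5$ has bounded derivative and that $d\rho^+/d\zeta^+=hL(1+o(1))$. Moreover, $\rho^+=O(1/L)$ at $\zeta^+=0$. Hence $\rho^+$ covers $[\mu\sqrt h,3\mu\sqrt h]$ within such a range, and we restrict to the corresponding subarc. There $\zeta^+$, and the derivatives of $\theta_4,\theta_5,\zeta^+$ with respect to $\rho^+$, are $O(1/L)$. The image is therefore admissible, with level $L^+$ equal to $\theta_5-\theta_4$ at any one of its points. We also have $|r|+|s|=O(\sqrt L)$ throughout, as Lemma \ref{lem:legs} requires.

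{\it The new level.} From \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:flat},
\begin{equation*}
\begin{aligned}
\theta_3-\theta_2&=L+(1+\gamma)(a-\hat a)+o(1)\\
&=L+O(\eta K^2)+o(1),\\
\theta_3&=\theta_1+nL+na_J(\theta_1)+O(\eta K^2)+o(1),
\end{aligned}
\end{equation*}
where the constants in $O(\eta K^2)$ do not depend on $\eta$. For small $\eta$ we have $n|a_J+J|\le1/100$. By the choice of \eqref{eq:aim}, $\theta_3+\half$ then lies, modulo $1$, in the interval of Lemma \ref{lem:gain}. Since $\hat\zeta$ and $\zeta^+$ are $o(1)$, equation \eqref{eq:gain} holds up to $o(1)$. The function $\Psi_\beta$ and its derivative in $\beta$ are $O(K)$. Therefore
\begin{equation*}
nK^2-C\eta K^2-o(1)\le L^+-L\le CK+o(1),
\end{equation*}
which proves the lemma for small $\eta$ and large $L$.
\end{proof}

To finish, start at time $0$ from the admissible arc with $\theta_1=-\theta_0=L_0/2$ and $\zeta=0$. Repeated use of Lemma \ref{lem:step} produces nested nonempty compact subarcs of it. Let $(x_0,y_0)$ be a common point. Its trajectory performs infinitely many cycles, whose levels satisfy
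\begin{equation*}
L_0+kK^2\le L_k\le L_0+k .
\end{equation*}
Cycle $k$ lasts $\Theta(L_k)$ steps, so time $T$ belongs to a cycle with $k=\Theta(\sqrt T)$. Up to a constant, the energy is
\begin{equation*}
\log(Z(r)+e^p)+\log(Z(s)+e^q)-(p+q)/n .
\end{equation*}
By Table \ref{tab:phases}, it equals $\eta L_k/n+O(\sqrt{L_k})$ throughout cycle $k$. Thus $D_T=\Theta(\sqrt T)$, and \eqref{eq:regret} completes the proof. \hfill\QEDclosed

\subsection{Proof of Corollary \ref{cor:energy}}
The gradient of $f$ is the orthogonal projection of $\nabla\lse$ onto the hyperplane. Hence \eqref{eq:euler} is \eqref{eq:amwu} with $A=I_n$, written in logits of mean zero, and $D_t$ equals $f(Q_t)+f(P_t)$ up to a constant. The orbit of Theorem \ref{th:three} therefore tends to infinity, and so does every coercive function along it. \hfill\QEDclosed

\end{document}
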